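\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\usepackage[capitalize]{cleveref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Otil}{\widetilde{O}}
\newcommand{\eqq}{\coloneqq}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\allowdisplaybreaks

\title{Oscillating Stepsizes Polynomially Slow the Last Iterate of SGD\\ in the Smooth Interpolation Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

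\begin{abstract}
We ask whether the fast last-iterate rate of stochastic gradient descent (SGD) on $\beta$-smooth convex losses with a common minimizer survives changes of the stepsize. Every constant stepsize in $(0,2/\beta)$ is known to give excess risk $\Otil(1/T)$ after $T$ steps. We show that for \emph{any} two distinct such stepsizes, switching between them whenever the remaining time halves gives worst-case excess risk $\Omega(T^{-1+c})$ for some $c>0$, even when the population risk is quadratic. The loss can be almost total: for every $\gamma>0$, there are two stepsizes in $(0,2/\beta)$ for which $O(\log T)$ switches give excess risk $\Omega(T^{-\gamma})$. The logarithmic threshold is sharp. Every schedule that stays away from $2/\beta$ and has total variation $o(\log T)$, and in particular every such monotone schedule, attains the rate $T^{o(1)}/\sum_t\eta_t$. The lower bounds come from a simulation of deterministic networks by SGD, in which the accumulated gradient noise records the past stepsizes. When the individual losses are quadratic, no slowdown is possible.
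\end{abstract}

\section{Introduction}

This paper concerns the effect of the stepsize schedule on the last iterate of stochastic gradient descent (SGD). The goal of SGD is to minimize a population risk
\[
F(x)\eqq\E_{z\sim\cZ}[f(x;z)],\qquad x\in\R^d,
\]
whose losses $f(\cdot;z)$ are convex and $\beta$-smooth. We work in the \emph{interpolation regime}, where the losses share a minimizer $x^\star$. From i.i.d.\ samples $z_t\sim\cZ$ and a predetermined schedule $\eta_1,\ldots,\eta_{T-1}\in(0,2/\beta)$, the algorithm computes
\begin{equation}\label{eq:sgd}
x_{t+1}=x_t-\eta_t\nabla f(x_t;z_t).\qquad(t=1,\ldots,T-1)
\end{equation}
The classical guarantees in this regime depend on the schedule only through its sum. As long as the stepsizes stay away from $2/\beta$, the stepsize-weighted average of the iterates has excess risk $O(1/\sum_t\eta_t)$ \citep[cf.][]{srebro}, and so does the last iterate of deterministic gradient descent.

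The last iterate of SGD has proved harder to understand. For a constant stepsize $\eta$, \citet{attia} obtained the rate $O(T^{-1+\beta\eta/2})$, following work on least squares by \citet{varre} and \citet{evron}; see also \citet{garrigos}. \citet{derezinski} reached $O(1/T)$ for quadratic losses, and \citet{sk} recently reached $O(\log^3T/T)$ for all smooth convex losses and every constant $\eta\in(0,2/\beta)$. Both of these fast rates rest on a symmetry: deleting some updates from a run of SGD leaves a shorter run of the same algorithm. This symmetry disappears once the stepsize changes, which raises the following question.
\begin{center}
\emph{If each of two stepsizes gives the rate $\Otil(1/T)$, is it safe to switch between them?}
\end{center}
There are good reasons to expect that it is. Switching is safe for the average iterate and for gradient descent. It is also safe if the stepsize is drawn i.i.d.\ at every step, since a random stepsize can be absorbed into the sampled loss.

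We show that the answer is negative for every pair of distinct stepsizes, however small and however close to each other. Logarithmically many switches cost a power of $T$, and for suitable pairs this power is arbitrarily close to one. We also show that a polynomial loss requires the total variation of the schedule to be at least logarithmic.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{@{}lllc@{}}
\toprule
\textbf{Reference}&\textbf{Losses}&\textbf{Schedule}&\textbf{Bound}\\
\midrule
\citet{attia}&convex&constant&$O(T^{-1+\beta\eta/2})$\\
\citet{derezinski}&quadratic&constant, $\eta\le1/\beta$&$O(1/T)$\\
\citet{sk}&convex&constant&$O(\log^3T/T)$\\
\textbf{This work} (\cref{thm:upper})&convex&total variation $o(\log T)$&$T^{-1+o(1)}$\\
\textbf{This work} (\cref{thm:quad})&quadratic&arbitrary&$O(1/T)$\\
\midrule
\textbf{This work} (\cref{cor:two})&convex&any two values, $\log_2T$ switches&$\Omega(T^{-1+c})$\\
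\textbf{This work} (\cref{thm:slow})&convex&two suitable values, $O(\log T)$ switches&$\Omega(T^{-\gamma})$\\
\bottomrule
\end{tabular}
\caption{Worst-case excess risk of the last iterate for smooth losses under interpolation, with stepsizes in a fixed compact subset of $(0,2/\beta)$. The last two rows are lower bounds, in which $c>0$ depends on the two values and $\gamma>0$ is arbitrary.}
\label{tab:rates}
\end{table}

\subsection{Summary of contributions}

Our results are listed below and compared with earlier bounds in \cref{tab:rates}.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \Cref{thm:main} is a lower bound that applies to every schedule. The last iterate loses a factor exponential in the number of time scales at which a moving average of the stepsizes changes. For any two distinct stepsizes, $K\le\log_2T$ switches can therefore cost a factor $e^{\Omega(K)}$ (\cref{cor:two}).
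\item \Cref{thm:slow} shows that no polynomial rate holds for all pairs of stepsizes in $(0,2/\beta)$. For every $\gamma>0$, some pair and $O(\log T)$ switches give excess risk $\Omega(T^{-\gamma})$.
\item \Cref{thm:upper} is an upper bound in terms of the total variation and the number of switches. It gives the rate $T^{o(1)}/\sum_t\eta_t$ for variation $o(\log T)$, and it reduces to $O(\log^3T/T)$ for a constant stepsize. By (i), the condition $o(\log T)$ cannot be relaxed.
\item \Cref{thm:quad} shows that quadratic losses have the rate $O(1/\sum_t\eta_t)$ under every schedule. The hard instances in (i) have a quadratic \emph{population} risk, so the slowdown is caused by the nonlinearity of the noise alone.
\end{enumerate}

\paragraph{Open problems.}
The exponent $c$ that we obtain for a general pair of stepsizes is extremely small, and we do not know its true value. Our instances depend on the horizon and the schedule, and have dimension $O(T^2\log T)$; the case of fixed dimension is open. The cost of $K$ switches lies between $e^{\Omega(K)}$ and $(\log T)^{O(K+1)}$. We also do not know whether the factor $T^{o(1)}$ can be made polylogarithmic for all monotone schedules.

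\subsection{Additional related work}

\paragraph{Stepsize schedules and the last iterate.}
For Lipschitz losses, the usual schedules lose a logarithmic factor \citep{shamir,harvey}, which horizon-dependent schedules remove \citep{jain,zamani,liu}. The schedule of \citet{jain} has the same halving phases as the one in \cref{cor:two}. \citet{grimmer} compute exact worst cases for a wide class of schedules on smooth objectives with bounded noise variance. In all of these settings, the noise level is fixed in advance. Under interpolation it scales with the current risk, which allows the effects of different time scales to multiply. In this regime, \citet{levinstein} proved an $O(1/T)$ rate for linear decay from a sufficiently small initial stepsize. We are not aware of an earlier polynomial separation between the last and the average iterate in this regime.

\paragraph{Tools.}
Our upper bound builds on the virtual iterates and the dyadic comparison of \citet{sk}, and on the suffix averaging of \citet{shamir}. The new step is to control the error from mismatched stepsizes. Our lower bounds use a fresh coordinate at every step, as do \citet{harvey}, and the smooth convex interpolation theorem of \citet{taylor}. The amplification in \cref{sec:lower} comes from the classical fact that triangular truncation increases the norm of the Hilbert matrix by a logarithmic factor \citep{kwapien}. The construction in \cref{sec:slow} borrows the idea of pulse compression from radar \citep{klauder}.

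\section{Setup and main results}

\paragraph{Problem setup.}
An \emph{instance} consists of a distribution over convex losses $f(\cdot;z)\colon\R^d\to\R$ with $\beta$-Lipschitz gradients and a common minimizer $x^\star$, and of an initial point $x_1$. We normalize $f(x^\star;z)=0$ and take $T\ge2$. For the iterates \eqref{eq:sgd}, write
\[
f_t\eqq f(\cdot;z_t),\qquad R_t\eqq\E[F(x_t)-F(x^\star)],\qquad \Lambda_t\eqq\sum_{s=t}^{T-1}\eta_s,\qquad\Lambda\eqq\Lambda_1.
\]
A \emph{switch} is an index $t$ with $\eta_{t+1}\ne\eta_t$, and the \emph{total variation} of the schedule is $\beta\sum_t|\eta_{t+1}-\eta_t|$. For $\mu>0$, the exponential moving average of the schedule at the end of the run is
\[
\bar\eta(\mu)\eqq\sum_{t=1}^{T-1}\eta_t\bigl(e^{-\mu\beta\Lambda_{t+1}}-e^{-\mu\beta\Lambda_t}\bigr).
\]
We say that the schedule \emph{$\eps$-oscillates at $N$ scales} if there are $N$ distinct numbers $\mu\in(0,1/2]$, whose ratios are powers of two, such that $\beta|\bar\eta(2\mu)-\bar\eta(\mu)|\ge\eps$. Norms are Euclidean and $\log$ is the natural logarithm.

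\subsection{Main results}

Our first theorem converts oscillation into a lower bound.

\begin{theorem}\label{thm:main}
Let $\eps\in(0,1]$ and $n\eqq\lceil\exp(700\eps^{-3/2})\rceil$. Consider any schedule in $(0,2/\beta)$ with $\beta\Lambda\ge1$ that $\eps$-oscillates at $N$ scales. There is an instance with finitely many losses, a quadratic population risk, and $\norm{x_1-x^\star}=1$, for which
\[
R_T\ge\frac{4^{\lfloor N/n\rfloor}}{32\Lambda}.
\]
\end{theorem}

It applies, for example, to the schedule that switches whenever the remaining time halves, up to $K$ times.

\begin{corollary}\label{cor:two}
For any distinct $\eta,\eta'\in(0,2/\beta)$, there is $c>0$ such that the following holds for all large $T$ and all integers $0\le K\le\log_2T$. Let $\eta_t=\eta$ if
$\max\{\lfloor\log_2(T-t)\rfloor,\lfloor\log_2T\rfloor-K\}$
is even, and $\eta_t=\eta'$ otherwise. This schedule has at most $K$ switches, and some instance as in \cref{thm:main} satisfies
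\[
R_T\ge\frac{c\beta\,2^{cK}}{T}.
\]
In particular, $K=\lfloor\log_2T\rfloor$ gives $R_T=\Omega(\beta T^{-1+c})$.
\end{corollary}

For larger stepsizes, a different construction removes almost the entire rate.

\begin{theorem}\label{thm:slow}
For every $\gamma>0$, there are $\eta,\eta'\in(0,2/\beta)$ with the following property. For all large $T$, there are a schedule with values in $\{\eta,\eta'\}$ and $O_\gamma(\log T)$ switches, and an instance with $\norm{x_1-x^\star}=1$, for which $R_T\ge\beta T^{-\gamma}$.
\end{theorem}

The two stepsizes do not depend on $T$, so either one alone gives the rate $\Otil(1/T)$ on the same instances. The next theorem shows that the number of switches in these results has the smallest possible order.

\begin{theorem}\label{thm:upper}
For every $\delta\in(0,2)$, there is $C=C(\delta)$ such that the following holds. For every instance, every schedule in $(0,(2-\delta)/\beta]$ with $K$ switches and total variation $V$, and every integer $m\ge1$,
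\[
R_T\le\frac{\norm{x_1-x^\star}^2}{\Lambda}\,(Cm^3)^{\min\{K,\,Cm^3V\}+\lceil\log_2(T)/m\rceil}.
\]
In particular, the factor multiplying $\norm{x_1-x^\star}^2/\Lambda$ can be taken to be:
\begin{enumerate}[nosep,label=(\roman*),leftmargin=*]
\item $(C\lceil\log_2T\rceil^3)^{K+1}$ for every such schedule;
\item $T^{o(1)}$ when $V=o(\log T)$;
\item $\exp(O(\log^{3/4}T\,\log\log T))$ when $V=O(1)$, and thus for monotone schedules, with or without a monotone warmup.
\end{enumerate}
\end{theorem}

In \cref{sec:lower,sec:slow,sec:upper} we assume $\beta=1$. This loses no generality, as we may replace $f$ by $f/\beta$ and $\eta_t$ by $\beta\eta_t$.

\section{Proof of the lower bound for oscillating schedules}\label{sec:lower}

The distribution of the losses does not change with time, so a hard instance has to infer the time from the iterate. It can do so because the amount of noise accumulated in a direction of curvature $\lambda$ measures the average stepsize over the time scale $1/\lambda$. If the schedule oscillates, these measurements reveal how much time remains. The instance then sends its noise to directions in which the noise will still contribute to the risk at time $T$.

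\subsection{Simulating a deterministic network by SGD}

A \emph{network} consists of a finite set $I$ of \emph{units} with \emph{rates} $\lambda_i>0$, a number $\kappa>0$ with $\kappa^2+\lambda_i\le1$ for all $i$, and a $1$-Lipschitz map $W\colon\R^I\to\R^I$ with $W(0)=0$. Its state $u_t\in[0,\infty)^I$ evolves by
\begin{equation}\label{eq:net}
u_{t+1,i}^2=(1-\lambda_i\eta_t)^2u_{t,i}^2+\kappa^2\lambda_i\eta_t^2\,W_i(u_t)^2.
\end{equation}
We call $W_i(u_t)$ the \emph{input} of unit $i$. One unit, the \emph{source}, has rate $1/(2\Lambda)$, input $0$, and initial state $(2\Lambda)^{-1/2}$. All other units start at $0$. Since $\prod_t(1-\eta_t/(2\Lambda))\ge1/2$, the state of the source is at least
\[
A_1\eqq(8\Lambda)^{-1/2}
\]
at all times $t\le T$. For a single unit with rate $\lambda$ and input $w_t$, we can rewrite \eqref{eq:net} as
\begin{equation}\label{eq:convex}
u_{t+1}^2=(1-p_t)u_t^2+p_t\rho_tw_t^2,\qquad p_t\eqq\lambda\eta_t(2-\lambda\eta_t),\qquad\rho_t\eqq\frac{\kappa^2\eta_t}{2-\lambda\eta_t}.
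\end{equation}
Here $p_t\in(0,1]$ and $\kappa^2\eta_t/2\le\rho_t\le\eta_t/2<1$. Hence a unit that starts at $0$ never exceeds the largest absolute value of its past inputs.

\begin{lemma}\label{lem:sim}
For every network, there is an instance with finitely many losses, dimension $|I|(T^2+1)$, and $\norm{x_1-x^\star}=1$, such that $R_T\ge\norm{u_T}^2/4$. If $\kappa^2=1/2$, its population risk can be taken to be quadratic.
\end{lemma}

Each unit corresponds to a block of coordinates. The noise enters a fresh coordinate at every step, so the norm of the block evolves deterministically.

\begin{proof}[Proof of \cref{lem:sim}]
Let $x$ be a matrix with rows $x^i$, $i\in I$, and columns indexed by $0,\ldots,T^2$. Put $u(x)_i\eqq\sqrt{\lambda_i}\norm{x^i}$ and $q(x)\eqq\frac12\norm{u(x)}^2$. The only nonzero entry of $x_1$ is a $1$ in column $0$ of the source row, so that $u(x_1)=u_1$. The sample $z=(j,s)$ is uniform on $\{1,\ldots,T^2\}\times\{\pm1\}$. Let $G_{j,s}(x)$ be the matrix with rows
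\[
\lambda_ix^i+s\kappa W_i(u(x))\,e_j.
\]
Let $X$ be the finite set consisting of $0$ and all points of all trajectories $x_{t+1}=x_t-\eta_tG_{z_t}(x_t)$, $t<T$, that start at $x_1$. Let $X_j$ be the set of points of $X$ whose $j$th column vanishes. For $x,y\in X_j$, we have $\norm{u(x)-u(y)}^2\le2q(x-y)$, and so, by orthogonality,
\begin{align*}
\tfrac12\norm{G_{j,s}(x)-G_{j,s}(y)}^2&\le\tfrac12\sum_i(\lambda_i+\kappa^2)\lambda_i\norm{x^i-y^i}^2\\
&\le q(x-y)=q(x)-q(y)-\ip{G_{j,s}(y)}{x-y}.
\end{align*}
By \cref{lem:thg}, there is a convex $1$-smooth function $f(\cdot;j,s)$ with value $q$ and gradient $G_{j,s}$ on $X_j$. Both vanish at $0\in X_j$. Thus the losses are nonnegative and share the minimizer $x^\star=0$.

The columns sampled in $z_1,\ldots,z_T$ are distinct with probability at least $1-\binom T2/T^2\ge1/2$. On this event, by induction, the sampled column of $x_t$ vanishes at every step, the stochastic gradient is $G_{z_t}(x_t)$, and $u(x_t)=u_t$ by the Pythagorean theorem. In particular, $f_T(x_T)=\norm{u_T}^2/2$. Hence $R_T=\E f_T(x_T)\ge\norm{u_T}^2/4$.

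Now let $\kappa^2=1/2$. Let $D_j$ be the diagonal map that multiplies column $j$ by $\kappa$ and the remaining entries of row $i$ by $\sqrt{\lambda_i}$. Its norm is at most $1/\sqrt2$. For $x,y\in X_j$,
\[
\tfrac14\norm{D_j^{-1}G_{j,1}(x)-D_j^{-1}G_{j,1}(y)}^2\le q(x-y).
\]
So \cref{lem:thg} gives a convex $2$-smooth function $h_j$ with value $q(x)$ and gradient $D_j^{-1}G_{j,1}(x)$ at $D_jx$, for each $x\in X_j$. The function $\norm{\cdot}^2-h_j$ is then convex and $2$-smooth as well. Set
\[
f(x;j,1)\eqq h_j(D_jx),\qquad f(x;j,-1)\eqq\norm{D_jx}^2-h_j(D_jx).
\]
These losses are convex and $1$-smooth, have the same values and gradients on $X_j$ as before, and average to the quadratic $\frac12\norm{D_jx}^2$.
\end{proof}

\subsection{Reading the time from the noise}

In the rest of this section, $\kappa^2=1/2$. We identify a sequence $(g_t)_{t<T}$ with the function on $(-\infty,0)$ that equals $g_t$ on $[-\Lambda_t,-\Lambda_{t+1})$ and vanishes before $-\Lambda$. Define
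\[
\cE_\mu g(\tau)\eqq\int_0^\infty\mu e^{-\mu v}g(\tau-v)\,dv,\qquad\Delta_\mu g\eqq\cE_{2\mu}g-\cE_\mu g,
\]
and let $\nu_\mu$ be the probability measure $\mu e^{\mu\tau}d\tau$ on $(-\infty,0)$. Viewing the schedule as such a function $\eta$, we have $\bar\eta(\mu)=\cE_\mu\eta(0)=\int\eta\,d\nu_\mu$. We first show that a unit computes an exponential average.

\begin{lemma}\label{lem:sensor}
Suppose a unit has rate $\mu/2\le1/2$, starts at $0$, and has input $w_t\in[0,\alpha]$. Let $g_t\eqq\eta_tw_t^2/\alpha^2$. Then its state satisfies $|4u^2/\alpha^2-\cE_\mu g|\le8\mu$ on $(-\infty,0)$.
\end{lemma}

\begin{proof}[Proof of \cref{lem:sensor}]
Let $k_t\eqq\cE_\mu g(-\Lambda_t)\in[0,2]$, $d_t\eqq4u_t^2/\alpha^2-k_t$ and $y\eqq\mu\eta_t\le2\mu\le2$. As $k_{t+1}=e^{-y}k_t+(1-e^{-y})g_t$, \eqref{eq:net} gives
\[
d_{t+1}=(1-y/2)^2d_t-\bigl[e^{-y}-(1-y/2)^2\bigr]k_t+\bigl[e^{-y}-1+y\bigr]g_t.
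\]
Both brackets lie in $[0,y^2/2]$. Hence $|d_{t+1}|\le(1-y/2)|d_t|+(y/2)\cdot4\mu$, and $|d_t|\le4\mu$ by induction. Finally, $\cE_\mu g$ is $2\mu$-Lipschitz, so it changes by at most $4\mu$ within a step.
\end{proof}

The next lemma describes these averages when about $1/\mu$ time remains. The differences at slower scales have already reached their final values, while those at faster scales are close to zero. The total error does not grow with the number of scales.

\begin{lemma}\label{lem:clock}
For every sequence $g$ with values in $[0,2]$ and every $\mu>0$,
\[
\int\biggl[\sum_{j\ge0}(\Delta_{2^j\mu}g)^2+\sum_{j<0}\bigl(\Delta_{2^j\mu}g-\Delta_{2^j\mu}g(0)\bigr)^2\biggr]d\nu_\mu\le16.
\]
\end{lemma}

\begin{proof}[Proof of \cref{lem:clock}]
Write $a_j\eqq\cE_{2^j\mu}g\in[0,2]$, so that $a_j'=2^j\mu(g-a_j)$ almost everywhere. The function $b_j\eqq2a_j-a_{j+1}$ is the convolution of $g$ with a probability density, so $b_j\in[0,2]$. Also $b_j'=2^{j+1}\mu(a_{j+1}-a_j)$, and therefore
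\[
3(a_{j+1}-a_j)^2=a_{j+1}^2-a_j^2-\frac{(b_j^2)'}{2^{j+1}\mu}.
\]
Integration by parts gives $\int(b_j^2)'d\nu_\mu=\mu b_j(0)^2-\mu\int b_j^2\,d\nu_\mu\ge-4\mu$. Summing over $j\ge0$ and telescoping, the first sum in the lemma contributes at most $(4+4)/3$.

For $j<0$, we have $|(a_{j+1}-a_j)'|=2^j\mu|g+a_j-2a_{j+1}|\le4\cdot2^j\mu$. Since $\int\tau^2d\nu_\mu=2/\mu^2$, the second sum contributes at most $32\sum_{j<0}4^j=32/3$.
\end{proof}

\subsection{Amplifying a signal by a constant factor}

Let $\eps$ and $n$ be as in \cref{thm:main}. Fix scales $\mu_1<\cdots<\mu_n\le1/2$ whose ratios are powers of two, such that $\eps_i\eqq\bar\eta(2\mu_i)-\bar\eta(\mu_i)$ satisfies $|\eps_i|\ge\eps$. An \emph{amplifier at level $A$} receives a signal $w_t\in[0,A]$ and has two layers.
\begin{itemize}[leftmargin=*]
\item The first layer has units $a_i^+$ and $a_i^-$, for $i\le n$, with rates $\mu_i$ and $\mu_i/2$. Each has input $w_t/\sqrt{2n}$, so its state lies in $[0,\alpha]$ for $\alpha\eqq A/\sqrt{2n}$.
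\item The second layer has units $y_k$, for $k\le n$, with rates $\mu_k/4$. Their vector of inputs is $H\theta$, where $H_{ki}\eqq1/(\pi(k-i))$ for $k\ne i$, $H_{kk}\eqq0$, and
\[
\theta_i\eqq\frac{\eps}{\eps_i}\cdot\frac{\varphi(a_i^+)-\varphi(a_i^-)}{\sqrt2},\qquad\varphi(a)\eqq\frac{\min\{|a|,\alpha\}^2}{2\alpha}.
\]
\end{itemize}
The inputs of the first layer are a $1$-Lipschitz function of $w_t$. The inputs of the second layer are a $1$-Lipschitz function of the first layer, since $\varphi$ is $1$-Lipschitz and $H$ has operator norm at most $1$ (\cref{lem:hilbert}).

\begin{lemma}\label{lem:amp}
Suppose that $w_t=A$ for all $t<T$ with $\Lambda_{t+1}\le1/\mu_1$. Then $\norm{y_t}\ge2A$ for $t=T$ and for all $t<T$ with $\Lambda_{t+1}\le1/\mu_n$.
\end{lemma}

The reason for the gain is that each unit $y_k$ remembers a different period. During its period, $\theta$ is roughly proportional to the indicator of $\{i<k\}$, which selects the positive entries of the $k$th row of $H$.

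\begin{proof}[Proof of \cref{lem:amp}]
Let $g_t\eqq\eta_tw_t^2/A^2$ and $\psi_i\eqq4((a_i^+)^2-(a_i^-)^2)/\alpha^2$, so that $\theta_i=\frac{A}{16\sqrt n}\cdot\frac\eps{\eps_i}\psi_i$. By \cref{lem:sensor}, $|\psi_i-\Delta_{\mu_i}g|\le24\mu_i$, and the vector $(24\mu_i)_i$ has norm at most $14$. The function $\eta-g$ has values in $[0,2]$ and vanishes on $[-1/\mu_1,0)$. Hence $|\Delta_{\mu_i}g(0)-\eps_i|\le2e^{-\mu_i/\mu_1}$, and the vector of these bounds has norm at most $1$. Together with \cref{lem:clock}, the triangle inequality gives, for every $k$,
\[
\biggl(\int\sum_{i=1}^n\bigl(\psi_i-\eps_i\mathbf 1\{i<k\}\bigr)^2d\nu_{\mu_k}\biggr)^{1/2}\le14+4+1=19.
\]
The rows of $H$ have norm at most $1$, and $|\eps/\eps_i|\le1$. It follows that
\begin{equation}\label{eq:signal}
(H\theta)_k=\frac A{16\sqrt n}\biggl(\frac\eps\pi\sum_{i<k}\frac1{k-i}+r_k\biggr),\qquad\text{where}\quad\int r_k^2\,d\nu_{\mu_k}\le19^2.
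\end{equation}
Next, we unroll \eqref{eq:net} and use $(1-\mu_k\eta_s/4)^2\ge e^{-\mu_k\eta_s}$ to get
\[
y_{T,k}^2\ge\frac18\sum_{t<T}\mu_k\eta_te^{-\mu_k\Lambda_{t+1}}\cdot\eta_t(H\theta_t)_k^2\ge\frac18\int\eta\,(H\theta)_k^2\,d\nu_{\mu_k}.
\]
Comparing the two densities gives $0\le\bar\eta(2\mu_k)\le2\bar\eta(\mu_k)$, so $\int\eta\,d\nu_{\mu_k}=\bar\eta(\mu_k)\ge|\eps_k|\ge\eps$. By \eqref{eq:signal}, the triangle inequality in $L^2(\eta\,d\nu_{\mu_k})$, and $\eta\le2$,
\[
y_{T,k}\ge\frac A{16\sqrt{8n}}\Bigl(\frac{\eps^{3/2}}\pi\log k-27\Bigr).
\]
At least $n/2$ indices satisfy $k\ge n/2$, and $\eps^{3/2}\log(n/2)\ge699$. Thus $\norm{y_T}\ge\frac A{64}(699/\pi-27)\ge3A$.

Finally, $\norm{H\theta_t}\le A$, so \eqref{eq:net} gives $\norm{y_{t+1}}^2\le\norm{y_t}^2+\mu_n\eta_tA^2/4$. If $\Lambda_{t+1}\le1/\mu_n$, then $\Lambda_t\le2/\mu_n$, and therefore $\norm{y_t}^2\ge\norm{y_T}^2-A^2/2\ge4A^2$.
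\end{proof}

\subsection{From a constant factor to a polynomial one}

We now connect amplifiers in series, from the slowest scales to the fastest.

\begin{proof}[Proof of \cref{thm:main}]
Sort the $N$ scales in increasing order and form $m\eqq\lfloor N/n\rfloor$ consecutive groups of $n$ scales. On group $k$, build an amplifier at level $A_k\eqq2^{k-1}A_1$. Its signal is $\min\{\norm y,A_k\}$, where $y$ is the second layer of amplifier $k-1$, or the source if $k=1$.

The inputs of each layer are a $1$-Lipschitz function of the preceding layer, vanishing at $0$. Hence the whole map $W$ is $1$-Lipschitz and $W(0)=0$. All rates are at most $1/2$, so this is a network. The first amplifier receives the constant signal $A_1$. The conclusion of \cref{lem:amp} for amplifier $k$ implies its hypothesis for amplifier $k+1$, since the scales increase. Thus $\norm{u_T}\ge2^mA_1$, and \cref{lem:sim} gives $R_T\ge4^m/(32\Lambda)$.
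\end{proof}

\begin{proof}[Proof of \cref{cor:two}]
For $p\in\mathbb Z$, let $\eta^{(p)}$ be $\eta$ for even $p$ and $\eta'$ for odd $p$. Put $v_p\eqq\sum_{j<p}2^j\eta^{(j)}$, and let $h\eqq\eta^{(p)}$ on $[v_p,v_{p+1})$. Then $h(4v)=h(v)$, so $\phi(\mu)\eqq\int_0^\infty\mu e^{-\mu v}h(v)\,dv$ satisfies $\phi(4\mu)=\phi(\mu)$.

If $\phi(2\mu)=\phi(\mu)$ held for all $\mu$, uniqueness of the Laplace transform would give $h(2v)=h(v)$ almost everywhere. This is false, since the set $\{4^kv_1:k\in\mathbb Z\}$ of jumps from $\eta$ to $\eta'$ is not invariant under doubling. So there is $\mu_0$ with $2\eps\eqq|\phi(2\mu_0)-\phi(\mu_0)|>0$.

Let $p\eqq\lfloor\log_2T\rfloor-K$. Read the schedule backward from the end, as a function on $(0,\Lambda)$, and omit the last $2^p-1$ steps of the run. What remains coincides with $h$ read from $v_p$ onward, until the schedule runs out. The two omitted segments have length at most $2^{p+1}$ each, so
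\[
|\bar\eta(\mu)-\phi(\mu)|\le8\mu2^p+2e^{-\mu\Lambda}.
\]
We have $2^p\le2^{-K}T$ and $\Lambda\ge(T-1)\min\{\eta,\eta'\}$. Hence, for a constant $C=C(\eta,\eta')\ge2$, every $\mu=4^k\mu_0$ in $[C/T,\,2^K/(CT)]$ satisfies $|\bar\eta(2\mu)-\bar\eta(\mu)|\ge\eps$. The schedule thus $\eps$-oscillates at $K/2-O(1)$ scales, and \cref{thm:main} applies.
\end{proof}

\section{Arbitrarily slow polynomial rates}\label{sec:slow}

In this section we prove \cref{thm:slow}. For stepsizes close to $2$, a unit passes on almost all of its input, so we can afford deep networks. We use them to store a long signal and release it in a much shorter time.

\subsection{Delaying a signal}

A \emph{chain of length $Q$ and delay $\ell$} consists of $Q$ units of rate $Q/(4\ell)$. The first unit receives the input $w_t\ge0$ of the chain, each later unit receives the state of its predecessor, and the state $v_t$ of the last unit is the output. For $t\le0$, set $w_t=0$ and $\eta_t=\eta_1$.

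\begin{lemma}\label{lem:chain}
Let $\xi\in(0,1]$, let $\ell$ and $\xi\ell$ be integers, and suppose $\kappa^2\eta_t/2\ge1-\xi/4$ for all $t$. Then $v_t^2=\E[\Pi\,w_{t-L}^2]$ for random variables $L\ge1$ and $\Pi$ with the following properties. First, $\Pr(|L-\ell|>\xi\ell)\le9/(Q\xi^2)$. Second, $\Pi$ is a product of $Q$ factors, each lying in $[\kappa^2\eta_s/2,\eta_s/2]$ for some $s\in[t-L,t-1]$.
\end{lemma}

\begin{proof}[Proof of \cref{lem:chain}]
Perform independent trials at times $s=t-1,t-2,\ldots$ with the success probabilities $p_s$ of \eqref{eq:convex}. Let $t-L$ be the time of the $Q$th success, and let $\Pi$ be the product of $\rho_s$ over the first $Q$ successes. Unrolling \eqref{eq:convex} gives the identity.

Since $2\lambda\kappa^2\eta_s\le p_s\le4\lambda$, we have $(1-\xi/4)Q/\ell\le p_s\le Q/\ell$. The number of successes in the first $(1-\xi)\ell$ trials has mean and variance at most $(1-\xi)Q$. The number in the first $(1+\xi)\ell$ trials has mean at least $(1+\xi/2)Q$ and variance at most $2Q$. Chebyshev's inequality bounds the two tails of $L$ by $1/(Q\xi^2)$ and $8/(Q\xi^2)$.
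\end{proof}

\subsection{Compressing a signal in time}

Fix a prime $M\equiv3\pmod4$, and let $S\subset\{1,\ldots,M-1\}$ be the set of quadratic residues. By \cref{lem:paley}, $|S|=(M-1)/2$, and for every integer $h\ge1$, at most half of the elements $i\in S$ satisfy $i+h\in S$. Set
\[
\xi\eqq\frac1{8M+4},\quad\eps\eqq\frac1{16(M+1)},\quad Q\eqq\Bigl\lceil\frac{18}{\xi^2\eps}\Bigr\rceil,\quad\zeta\eqq\frac\eps{2Q},\quad Q_0\eqq\Bigl\lceil\frac2\zeta\log\frac2\eps\Bigr\rceil,\quad\zeta_0\eqq\frac\eps{2Q_0},
\]
and let $\eta\eqq2-\zeta$, $\eta'\eqq2-\zeta_0$ and $\kappa^2\eqq1-\zeta_0/2$. All stepsizes in this section lie in $\{\eta,\eta'\}$. Then $\kappa^2\eta_t/2\ge1-\zeta\ge1-\xi/4$, and
\begin{equation}\label{eq:params}
(1-\zeta)^Q\ge1-\eps/2,\qquad(\kappa^2\eta'/2)^{Q_0}\ge1-\eps/2,\qquad(\eta/2)^{Q_0}\le\eps/2.
\end{equation}
Thus a chain of length $Q$ transmits its input under both stepsizes. A chain of length $Q_0$ acts as a gate, which is open under $\eta'$ and closed under $\eta$.

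Let $b\ge Q_0/\zeta_0$ be an even integer and $\ell\eqq b/\xi$. A \emph{compressor at level $A$} has chains numbered $0,\ldots,M$, with outputs $v_t=(v_{t,0},\ldots,v_{t,M})$. Chain $0$ has length $Q_0$ and delay $b/2$, and receives a signal $w_t\in[0,A]$. Chain $i\ge1$ has length $Q$ and delay $\ell$. It receives the positive part of $(P_\cC v_t)_{i-1}$, where $P_\cC$ is the projection onto the halfspace
\[
\cC\eqq\Bigl\{v:\sum_{i\in S}v_i\le\tfrac34|S|A\Bigr\}.
\]
This input is at most $v_{t,i-1}$, with equality if $v_t\in\cC$. All states lie in $[0,A]$, and all rates are at most $\zeta_0/2=1-\kappa^2$. Given a time origin $t_0$, we call $[t_0+c\ell,\,t_0+(c+1)\ell)$ \emph{slot $c$}. Times after $T$ are ignored throughout.

\begin{lemma}\label{lem:compress}
Suppose that in each slot $c\in\{-2M,\ldots,-1\}$ we have $w_t=A$, and that the stepsize in this slot is $\eta'$ if $-c\in S$ and $\eta$ otherwise. Then $\dist(v_t,\cC)\ge\frac18\sqrt{|S|}\,A$ for all $t\in[t_0+\ell/4,\,t_0+3\ell/4]$.
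\end{lemma}

The chains form a shift register, into which the gate writes the indicator of $S$. The register stays inside $\cC$ until this pattern is aligned with $S$.

\begin{proof}[Proof of \cref{lem:compress}]
Let $J_{c,k}\eqq[t_0+c\ell+(k+1)b,\ t_0+(c+1)\ell-(k+1)b]$. We apply \cref{lem:chain} to chain $0$ with $1$ in place of $\xi$, and to the other chains with $\xi$. Each exceptional event has probability at most $\eps/2$. Outside it, for chain $0$ and $t\in J_{c,0}$, the interval $[t-L,t-1]$ lies in slot $c$. Similarly, for the other chains and $t\in J_{c,k}$, we have $t-L\in J_{c-1,k-1}$. We prove two claims, each by induction on $i\in\{0,\ldots,M\}$:
\begin{enumerate}[nosep,label=(\alph*)]
\item if $i-c\in\{1,\ldots,2M\}\setminus S$, then $v_{t,i}^2\le(i+1)\eps A^2$ on $J_{c,i}$;
\item if $i-c\in S$ and $c\le0$, then $v_{t,i}^2\ge(1-(i+1)\eps)A^2$ on $J_{c,M+i}$.
\end{enumerate}
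For $i=0$, both follow from \eqref{eq:params}. For the inductive step of (a), the squared input of chain $i$ is at most $i\eps A^2$ on $J_{c-1,i-1}$, and the exceptional event adds at most $\eps A^2/2$.

Claim (a) implies that $v_t\in\cC$ on $J_{c,M}$ for $-M\le c\le-1$. Indeed, at most half of the indices $i\in S$ satisfy $i-c\in S$, and all the others have $v_{t,i}\le A\sqrt{(M+1)\eps}=A/4$.

In the inductive step of (b), we have $-M\le c-1\le-1$. So the input of chain $i$ equals $v_{t,i-1}$ on $J_{c-1,M+i-1}\subseteq J_{c-1,M}$. By \eqref{eq:params}, on $J_{c,M+i}$ we get
\[
v_{t,i}^2\ge(1-\eps/2)^2(1-i\eps)A^2\ge(1-(i+1)\eps)A^2.
\]

Finally, $J_{0,2M}$ is the interval in the statement. There, (b) gives $v_{t,i}\ge7A/8$ for all $i\in S$, so $\dist(v_t,\cC)\ge(\frac78-\frac34)\sqrt{|S|}A$.
\end{proof}

\begin{proof}[Proof of \cref{thm:slow}]
Take $M>129$ and fix an even integer $b_\star\ge Q_0/\zeta_0$. We connect $m$ compressors in series. Compressor $k$ has parameters $b_k\eqq b_\star(4M+2)^{m-k}$ and $\ell_k\eqq b_k/\xi$, and level $A_k\eqq(|S|/64)^{(k-1)/2}A_1$. Its signal is the quantity $\dist(v_t,\cC)$ of compressor $k-1$, or the state of the source if $k=1$, truncated at $A_k$. Projections are firmly nonexpansive, so $v\mapsto(P_\cC v,\dist(v,\cC))$ is $1$-Lipschitz, and it vanishes at $0$. Every unit that is not the output of a chain is read by exactly one other unit. Hence $W$ is $1$-Lipschitz, and for large $T$ we obtain a network.

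Let $m$ be maximal subject to $(2M+1)\ell_1\le T$, so that $m=\log T/\log(4M+2)-O_M(1)$. The slots $-2M,\ldots,0$ of compressor $k+1$ have total length $\ell_k/2$, and we place them in the middle half of slot $0$ of compressor $k$. We position the whole arrangement so that $T$ is the midpoint of slot $0$ of compressor $m$. The slots $-2M,\ldots,-1$ of all compressors are then disjoint and lie in $[1,T)$. On them we use the stepsizes required by \cref{lem:compress}, and elsewhere we use $\eta'$. This takes $O(Mm)$ switches.

By \cref{lem:compress} and induction, the signal of compressor $k$ equals $A_k$ on its slots $-2M,\ldots,-1$. For the last compressor we get $\norm{u_T}\ge\dist(v_T,\cC)\ge A_{m+1}$. \Cref{lem:sim} and $\Lambda\le2T$ now give
\[
R_T\ge\frac1{64T}\Bigl(\frac{M-1}{128}\Bigr)^m=\Omega_M(T^{-\gamma_M}),\qquad\gamma_M\eqq1-\frac{\log((M-1)/128)}{\log(4M+2)}.
\]
Since $\gamma_M\to0$, it remains to choose $M$ with $\gamma_M<\gamma$.
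\end{proof}

\section{Fast rates for schedules of small variation}\label{sec:upper}

We turn to \cref{thm:upper}. Let $\omega\eqq\delta/2$, so that $\eta_t\le2(1-\omega)$, and let $\sigma_t^2\eqq\E\norm{\nabla f_t(x_t)}^2$. By \eqref{eq:smooth} in \cref{app:aux}, $\sigma_t^2\le2R_t$. Our plan is to find a sequence of times of small risk that approach $T$ quickly.

\subsection{Comparing trajectories with different stepsizes}

We begin with regret bounds of a standard form \citep[cf.][]{attia,sk}.

\begin{lemma}\label{lem:regret}
For $1\le r\le b<T$, with all sums taken over $t\in[r,b]$,
\begin{gather}
\E\norm{x_{b+1}-x_r}^2+2\omega\sum\eta_tR_t\le\frac{2R_r}\omega\sum\eta_t,\label{eq:reg1}\\
\sum\eta_t(R_t-R_r)\le\frac12\sum\eta_t^2\sigma_t^2,\label{eq:reg2}\\
\E\norm{x_{b+1}-x^\star}^2+2\omega\sum\eta_tR_t\le\E\norm{x_r-x^\star}^2.\label{eq:reg3}
\end{gather}
The bound $\eta_t\le2(1-\omega)$ is needed only for $t\in[r,b]$.
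\end{lemma}

\begin{proof}[Proof of \cref{lem:regret}]
Let $y\in\{x_r,x^\star\}$, $g\eqq\nabla f_t(x_t)$ and $g'\eqq\nabla f_t(y)$. By \eqref{eq:smooth},
\[
\norm{x_{t+1}-y}^2\le\norm{x_t-y}^2-2\eta_t(f_t(x_t)-f_t(y))+\eta_t\bigl(\eta_t\norm g^2-\norm{g-g'}^2\bigr).
\]
Dropping $\norm{g-g'}^2$, taking expectations and summing gives \eqref{eq:reg2}. Next, Young's inequality gives $(1-\omega)\norm g^2-\norm{g-g'}^2\le\frac{1-\omega}\omega\norm{g'}^2$. With $\norm g^2\le2f_t(x_t)$ and $\norm{g'}^2\le2f_t(y)$, this yields
\[
\norm{x_{t+1}-y}^2\le\norm{x_t-y}^2-2\omega\eta_tf_t(x_t)+\frac{2\eta_t}\omega f_t(y).
\]
Taking expectations and summing gives \eqref{eq:reg1} and \eqref{eq:reg3}.
\end{proof}

The next lemma extends Lemma~2 of \citet{sk} to variable stepsizes.

\begin{lemma}\label{lem:compare}
For $r,h\ge1$ and $r+h\le b<T$,
\[
\omega\sum_{s=r+h}^b(\eta_s+\eta_{s-h})(\sigma_s-\sigma_{s-h})^2\le\E\norm{x_{r+h}-x_r}^2+2\sum_{s=r+h}^b|\eta_s-\eta_{s-h}|(R_s+R_{s-h}).
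\]
\end{lemma}

\begin{proof}[Proof of \cref{lem:compare}]
Define $\tilde x_{r+h}\eqq x_r$ and $\tilde x_{s+1}\eqq\tilde x_s-\eta_{s-h}\nabla f_s(\tilde x_s)$. Then $(\tilde x_s,z_s)$ has the law of $(x_{s-h},z_{s-h})$. Fix $s$, and write $a=\eta_s$, $\tilde a=\eta_{s-h}$, $g=\nabla f_s(x_s)$ and $\tilde g=\nabla f_s(\tilde x_s)$. Applying \eqref{eq:smooth} in both directions, and expanding the square, we get
\begin{align*}
2\ip{ag-\tilde a\tilde g}{x_s-\tilde x_s}&\ge2(a-\tilde a)(f_s(x_s)-f_s(\tilde x_s))+(a+\tilde a)\norm{g-\tilde g}^2,\\
\norm{ag-\tilde a\tilde g}^2&=a\tilde a\norm{g-\tilde g}^2+(a-\tilde a)(a\norm g^2-\tilde a\norm{\tilde g}^2).
\end{align*}
Hence step $s$ increases $\E\norm{x_s-\tilde x_s}^2$ by at most
\[
-(a+\tilde a-a\tilde a)\E\norm{g-\tilde g}^2+(a-\tilde a)\bigl[(a\sigma_s^2-2R_s)-(\tilde a\sigma_{s-h}^2-2R_{s-h})\bigr].
\]
Here $a+\tilde a-a\tilde a\ge\omega(a+\tilde a)$, $\E\norm{g-\tilde g}^2\ge(\sigma_s-\sigma_{s-h})^2$, and $|\eta_t\sigma_t^2-2R_t|\le2R_t$ for every $t$. Summing over $s$ proves the claim.
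\end{proof}

\subsection{An interval of small variation}

On an interval where the stepsize varies little, we can cross $m$ dyadic scales at a cost polynomial in $m$. The error term of \cref{lem:compare} involves the risks that we are trying to bound. We absorb it by working with the window of largest average risk.

\begin{lemma}\label{lem:block}
Let $C_0\eqq1100/\omega^2$, $m\ge1$ and $r\le b<T$. If $V_0\eqq\sum_{t=r}^{b-1}|\eta_{t+1}-\eta_t|\le1/(2C_0m^3)$, then some $r'\in[r,b]$ satisfies
\[
R_{r'}\le2C_0m^3R_r\qquad\text{and}\qquad\sum_{t=r'}^b\eta_t\le2^{1-m}\sum_{t=r}^b\eta_t+4.
\]
\end{lemma}

\begin{proof}[Proof of \cref{lem:block}]
Let $\eta$ be the largest stepsize in $[r,b]$, and let $\Gamma_s\eqq\sum_{t=s}^b\eta_t$.

\emph{Case 1: $\eta\le2V_0$.} Put $\alpha\eqq(1-\eta/2)^2$ and $Y_s\eqq\sum_{t=s}^b\eta_tR_t$. By \eqref{eq:reg1} with $1-\eta/2$ in place of $\omega$, we have $Y_s\le\Gamma_sR_s/\alpha$. Since $\Gamma_s\le\Gamma_{s+1}+2$,
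\begin{equation}\label{eq:decay}
Y_{s+1}\le Y_s\Bigl(1-\frac{\alpha\eta_s}{\Gamma_s}\Bigr)\le Y_s\Bigl(\frac{\Gamma_{s+1}+2}{\Gamma_s+2}\Bigr)^\alpha.
\end{equation}
If $\Gamma_r<2^{-m}\Gamma_r+2$, take $r'=r$. Otherwise, let $s$ be the last index with $\Gamma_s\ge2^{-m}\Gamma_r+2$, so that $\Gamma_s\le2^{-m}\Gamma_r+4$. As $\eta\le1/m$, we have $\alpha\ge\max\{1/4,1-1/m\}$. Therefore some $r'\in[s,b]$ satisfies
\[
R_{r'}\le\frac{Y_s}{\Gamma_s}\le\frac2\alpha\Bigl(\frac{\Gamma_r}{\Gamma_s}\Bigr)^{1-\alpha}R_r\le16R_r.
\]

\emph{Case 2: $\eta>2V_0$.} Now all stepsizes in $[r,b]$ lie in $[\eta/2,\eta]$. Let $\ell\eqq\lceil2^{-m}(b-r+1)\rceil$. Let $U$ be the largest average of $R_t$ over $\ell$ consecutive indices of $[r,b]$, attained on $(q-\ell,q]$. By covering, for $k\ge\ell$, the sum of $R_t$ over at most $k$ consecutive indices of $[r,b]$ is at most $2kU$. Thus, for $h\ge\ell$,
\[
\sum_{s=r+h}^b|\eta_s-\eta_{s-h}|(R_s+R_{s-h})\le\sum_{t=r}^{b-1}|\eta_{t+1}-\eta_t|\sum_{s\in(t-h,\,t+h]\cap[r,b]}R_s\le4hV_0U.
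\]
By \cref{lem:compare} and \eqref{eq:reg1}, for $\ell\le h\le b-r$,
\begin{equation}\label{eq:lag}
\frac\eta h\sum_{s=r+h}^b(\sigma_s-\sigma_{s-h})^2\le B\eqq\frac{32}{\omega^2}(R_r+V_0U).
\end{equation}

Let $S_k$ be the root mean square of $\sigma_t$ over $(q-k,q]$. Let $\bar R_k$ be the average of $R_t$ over the same window, weighted by $\eta_t$. Put $h_j\eqq2^j\ell$, and let $J\le m$ be the largest integer with $h_J\le q-r+1$. By \eqref{eq:reg1} on $[r,q]$, the unweighted average of $R_t$ over $(q-h_J,q]$ is at most $4R_r/\omega^2$. Hence $\eta S_{h_J}^2\le B$ and $\bar R_{h_J}\le B/4$.

For $h=h_j$ with $j<J$, the number $S_{2h}$ lies between the root mean squares over $(q-h,q]$ and over $(q-2h,q-h]$. These differ by at most $\sqrt{B/\eta}$, by \eqref{eq:lag} and the triangle inequality. So $\eta S_{h_j}^2\le(m+1)^2B$ for all $j\le J$, and consequently $\eta S_k^2\le8m^2B$ for $\ell\le k\le h_J$. For $\ell\le k<h_J$, \eqref{eq:reg2} on $[q-k,q]$ now gives
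\[
\bar R_k-\bar R_{k+1}=\frac{\eta_{q-k}}{\sum_{t=q-k+1}^q\eta_t}\,(\bar R_{k+1}-R_{q-k})\le\frac2k\,\eta S_{k+1}^2\le\frac{16m^2B}k.
\]
Summing, and using $\sum_{k=\ell}^{h_J-1}1/k\le m$, we obtain
\[
U\le2\bar R_\ell\le33m^3B\le C_0m^3(R_r+V_0U)\le C_0m^3R_r+U/2.
\]
Thus $U\le2C_0m^3R_r$. Some $r'\in(b-\ell,b]$ has $R_{r'}\le U$, and it satisfies $\Gamma_{r'}\le\eta\ell\le2^{1-m}\Gamma_r+2$.
\end{proof}

\subsection{From intervals to the last iterate}

\begin{proof}[Proof of \cref{thm:upper}]
Partition $[1,T-1]$ greedily into maximal intervals of variation at most $1/(2C_0m^3)$. Every cut occurs at a switch. Moreover, each interval together with the jump that follows it has variation above this threshold. So the number of cuts is $K'\le\min\{K,2C_0m^3V\}$.

By \eqref{eq:reg3}, some $r<T$ has $R_r\le\norm{x_1-x^\star}^2/(2\omega\Lambda)$. While $\Lambda_r\ge32$, we perform the following round. Let $b$ be the end of the interval containing $r$, and take $r'$ from \cref{lem:block}. If $\Lambda_{r'}<32$, replace $r$ by $r'$. Otherwise, the indices $t<T$ with $\Lambda_t\le\Lambda_{r'}/8$ have total stepsize at least $\Lambda_{r'}/8-2\ge\Lambda_{r'}/16$. By \eqref{eq:reg1} on $[r',T-1]$, one of them, $r''$, has $R_{r''}\le16R_{r'}/\omega^2$, and we replace $r$ by $r''$. Each round multiplies the risk by $O_\delta(m^3)$.

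If $r''\le b$, then $\Lambda_{b+1}\le\Lambda_{r'}/8$, and so
\[
\Lambda_{r'}\le\Lambda_{b+1}+2^{1-m}\Lambda_r+4\le\Lambda_{r'}/4+2^{1-m}\Lambda_r,
\]
which gives $\Lambda_{r''}\le2^{-m}\Lambda_r$. Hence every round but the last either passes a cut or divides $\Lambda_r$ by at least $2^m$. As $\Lambda\le2T$, there are at most $K'+\lceil\log_2(T)/m\rceil$ rounds. At the end, $\Lambda_r<32$, so smoothness of $F$ and \eqref{eq:reg1} give
\begin{equation}\label{eq:end}
R_T\le2R_r+\E\norm{x_T-x_r}^2\le(2+64/\omega)R_r.
\end{equation}
This proves the general bound. For (i), take $m=\lceil\log_2T\rceil$, and for (iii), take $m=\lceil\log^{1/4}T\rceil$. For (ii), each fixed $m$ gives the factor $T^{\log_2(Cm^3)/m+o(1)}$, and $m$ is arbitrary.
\end{proof}

We note two further consequences. First, let $\eta_t=s(t/T)$ for a fixed Lipschitz profile $s\le2-\delta$ that is bounded below near $1$ by a multiple of a power of the distance to $1$, as in cosine or linear decay. The last $\lceil T/\log^3T\rceil$ steps have variation $O(\log^{-3}T)$. Applying \cref{thm:upper} to these steps with $m=\lceil\log_2T\rceil$, together with \eqref{eq:reg3}, gives the rate $\Otil(1/T)$.

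Second, \eqref{eq:decay} holds for every schedule on $[1,T-1]$ with $\alpha=\omega^2$. Combined with \eqref{eq:reg3} and \eqref{eq:end}, it gives $R_T=O_\delta(\norm{x_1-x^\star}^2\Lambda^{-\delta^2/4})$ for $\Lambda\ge2$. So the larger stepsize in \cref{thm:slow} must approach $2/\beta$ as $\gamma\to0$.

\section{Quadratic losses are insensitive to the schedule}

The instances of \cref{thm:main} have a quadratic population risk. We conclude by showing that their individual losses cannot be made quadratic.

\begin{theorem}\label{thm:quad}
Suppose that $f(x;z)=\frac12(x-x^\star)^\top H_z(x-x^\star)$ with $0\preceq H_z\preceq\beta I$. For every schedule with largest stepsize $\eta<2/\beta$,
\[
R_T\le\frac{5\norm{x_1-x^\star}^2}{(2-\beta\eta)^3\Lambda}.
\]
\end{theorem}

\begin{proof}[Proof of \cref{thm:quad}]
Let $\chi_t$ be independent Bernoulli variables with means $\eta_t/\eta$, independent of the samples. Let $\hat x_T$ be the output of SGD with stepsizes $\chi_t\eta$. Since $\hat x_T$ is affine in each $\chi_t$, we have $x_T=\E_\chi\hat x_T$, and so $F(x_T)\le\E_\chi F(\hat x_T)$. Given $\chi$, the point $\hat x_T$ results from $N\eqq\sum_t\chi_t$ steps with the constant stepsize $\eta$. The claim follows from \cref{lem:sk} and
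\[
\E\frac1{N+1}=\int_0^1\E[s^N]\,ds\le\int_0^1e^{-(1-s)\Lambda/\eta}\,ds\le\frac\eta\Lambda.\qedhere
\]
\end{proof}

\appendix
\crefalias{section}{appendix}
\section{Auxiliary lemmas}\label{app:aux}

We collect here the known results used in the proofs. Every convex $L$-smooth function $f$ satisfies
\begin{equation}\label{eq:smooth}
f(x)\ge f(y)+\ip{\nabla f(y)}{x-y}+\frac1{2L}\norm{\nabla f(x)-\nabla f(y)}^2.
\end{equation}
The first lemma is the converse of this inequality.

\begin{lemma}[{\citealp[Corollary~1]{taylor}}]\label{lem:thg}
Suppose that finitely many triples $(x_i,g_i,f_i)\in\R^d\times\R^d\times\R$ satisfy $f_i\ge f_j+\ip{g_j}{x_i-x_j}+\frac1{2L}\norm{g_i-g_j}^2$ for all $i,j$. Then there is a convex $L$-smooth $f\colon\R^d\to\R$ with $f(x_i)=f_i$ and $\nabla f(x_i)=g_i$ for all $i$.
\end{lemma}

\begin{lemma}[{Hilbert's inequality; \citealp{hlp}}]\label{lem:hilbert}
For all $x,y\in\R^n$, $\bigl|\sum_{k\ne i}x_ky_i/(k-i)\bigr|\le\pi\norm x\norm y$.
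\end{lemma}

\begin{lemma}[{\citealp{paley}}]\label{lem:paley}
Let $M\equiv3\pmod4$ be prime. Modulo $M$, there are $(M-1)/2$ nonzero quadratic residues, and every nonzero residue is a difference of two of them in exactly $(M-3)/4$ ways.
\end{lemma}

\begin{lemma}[{\citealp[Theorem~2]{sk}}]\label{lem:sk}
For losses as in \cref{thm:quad}, SGD with a constant stepsize $0<\eta<2/\beta$ satisfies, for every $t\ge1$,
\[
R_t\le\frac{(10-\beta\eta)\norm{x_1-x^\star}^2}{2\eta(2-\beta\eta)^3t}.
\]
\end{lemma}

\end{document}
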